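# On the Separability of Alignment Distance and Similarity for Random Sequences and Wide Trees, at Almost Every Length Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** An alignment distance or similarity ranks candidate neighbours $T$ of a source $S$, and is meant to reflect how $T$ relates to $S$. We ask what it reflects when the two are unrelated. The data are independent i.i.d. sequences over a finite alphabet, or trees whose roots carry i.i.d. subtrees of bounded size, and the cost-table is arbitrary. For lengths of order $n$, and for almost every limiting ratio of the two lengths, we show that (1) the score is a function of $S$ plus a function of $T$, up to an error of variance $o(n)$; (2) provided the function of $T$ has variance of order $n$, the neighbour-ordering of a fixed number of candidates agrees, with probability tending to one, with an ordering that ignores the source; (3) under the same proviso, the expected Kendall-tau between the orderings from two tables is $\arccos(\rho)/\pi+o(1)$, where $\rho$ is the correlation of their functions of $T$. When candidate lengths are Poisson, the proviso holds for all but at most one member of the standard family of alignment-duals of any distance. Exceptional ratios can exist, and we do not decide whether equal lengths are exceptional for the usual tables.

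## 1 ALIGNMENT SCORES ON UNRELATED DATA

Nearest-neighbour methods for sequences and trees assume that a ranking of candidates says something about the source they were compared with. (Emms and Franco-Penya, 2012) asked when a distance and a similarity produce the same rankings. They showed that every distance has *A-duals*, which are similarities ranking all alignments in exactly the reverse order. They also found in experiments that A-duals can disagree badly about neighbours.

Their A-duals differ from the negated distance only by a function of the source plus a function of the target. So the neighbours were being rearranged by a term which is blind to any relation between the two. We show that on unrelated data, at almost every length ratio, the *whole score* is such a term, up to an error of $o(\sqrt n)$. Sections 2 and 3 prove this, and section 4 draws the consequences for orderings.

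A *Tai mapping* (Tai, 1979) between ordered labelled forests is a partial one-to-one map of nodes which preserves ancestry and left-to-right order.

**Definition 1** (score). Let $C^\Theta$ be a real table indexed by the labels and a null symbol $\lambda$. A mapping from $S$ to $T$ earns $C^\Theta(x,y)$ for joining nodes labelled $x$ and $y$. It pays $C^\Theta(x,\lambda)$ for each unmapped node of $S$ labelled $x$, and $C^\Theta(\lambda,y)$ for each unmapped node of $T$ labelled $y$. The largest attainable total is $\Theta(S,T)$.

No sign or symmetry condition is imposed, so every alignment distance $\Delta$ is $-\Theta$ for some table. Put
$$w(x,y)=\max\{0,\;C^\Theta(x,y)+C^\Theta(x,\lambda)+C^\Theta(\lambda,y)\},$$
and let $L(S,T)$ be the largest total $w$-weight of a mapping. Then
$$\Theta(S,T)=L(S,T)-\mathrm{del}(S)-\mathrm{ins}(T),\tag{1}$$
where the last two terms are the costs of deleting all of $S$ and inserting all of $T$.

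**Definition 2** (unrelated data). Fix a finite set $\Gamma$ of trees, called *letters*, and distributions $p,q$ on $\Gamma$. A word over $\Gamma$ is read as a forest. The source $S$ has $k_n$ letters drawn from $p$, and the target $T$ has $n$ letters drawn from $q$, all independently. The *ratio* is $t=\lim k_n/n\in(0,\infty)$.

When the letters are single nodes, this is ordinary global alignment of sequences. In general, putting a root above a word gives a *wide tree*. The roots alter the score by a bounded amount, so we omit them.

### 1.1 Separability and Regular Ratios

**Definition 3** (separable). Functions $F_n(S,T)$ are *separable* if $E(F_n-G_n)^2=o(n)$ for some $G_n$ of the following form: $G_n$ is a sum of terms, each depending on at most $\ell_n=o(n)$ consecutive letters of $S$ alone or of $T$ alone.

Let $\gamma(u)$ be the limit of $EL(S,T)/n$ at ratio $u$. By superadditivity it exists and is concave (Chvátal and Sankoff, 1975). Let $\mu=-\gamma''$, a measure on $(0,\infty)$, and put $\psi_t(z)=\mu([t-z,t+z])$.

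**Definition 4** (regular ratio). A ratio $t$ is *flat* if it lies outside the support of $\mu$. It is *curved* if it lies in the support, $\mu((0,t))>0$, $\psi_t(z)=O(z)$ as $z\to0$, and
$$\liminf_{z\to0}\psi_t(Az)/\psi_t(z)<\infty\quad\text{for every }A>1.$$
It is *regular* if it is flat, or if it is curved and $1/t$ is curved when source and target are exchanged.

For instance, $t$ is regular whenever $\gamma$ has a finite non-zero second derivative there.

**Theorem 1.** *For every cost-table and all $\Gamma,p,q$, Lebesgue-almost every ratio is regular. At every regular ratio $\Theta$ is separable. In particular,*
$$E\big(\Theta-E[\Theta\mid S]-E[\Theta\mid T]+E\Theta\big)^2=o(n).$$

Some ratios do have to be excluded.

**Example 1** (Duan et al., 2017). On uniform binary sequences, let $w(1,1)=1$ and let the other weights be $0$. Then $L$ is the smaller of the two counts of 1s. At $k_n=n$ it behaves like the minimum of two independent Gaussians, and the left side in Theorem 1 has order $n$.

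## 2 SEGMENTS OF AN OPTIMAL ALIGNMENT

### 2.1 Preliminaries

Scale the table so that no letter can contribute more than $1/2$ to the weight of a mapping. Write $|x|$ for the number of letters in a word $x$. We use three properties of $L$.

- **(L1)** $0\le L(x,y)\le\min(|x|,|y|)$, and inserting a letter raises $L$ by between $0$ and $1$.
- **(L2)** $L(xx',yy')\ge L(x,y)+L(x',y')$.
- **(L3)** Each pair $(x,y)$ has a *spine*. This is a monotone unit-step path from $(0,0)$ to $(|x|,|y|)$ such that, if both words are cut at any $K$ of its points, the $L$-values of the pieces sum to at least $L(x,y)-K$.

The first two are immediate. For (L3), the pairs $(i,j)$ of letters joined by an optimal mapping form a chain, and any path through that chain will do. A cut at $(i,j)$ destroys only node pairs involving letter $i$ of $x$ or letter $j$ of $y$.

Drawn in one grid, the spines of $(x'xx'',y)$ and $(x,y)$ must meet. Cutting both there and recombining gives
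$$L(x'xx'',y)+L(x,y)\le L(x'x,y)+L(xx'',y)+2.$$
Fix $y$, and let $g(k)$ be the mean of $L(x,y)$ over random $x$ of length $k$. Then $g(k-j)+g(k+j)\le2g(k)+2$. Apply this where $g$ is furthest below a chord, with $j$ the distance to the nearer end of the chord. It follows that $g$ is never more than $2$ below a chord, and so is within $2$ of a concave function. We call this *near-concavity*. It holds equally in the length of the target.

Fix a regular ratio $t$, and let $au+b$ be the tangent to $\gamma$ at $t$, so that $a,b\in[0,1]$. Put
$$\Lambda(x,y)=L(x,y)-a|x|-b|y|,\qquad c(u)=au+b-\gamma(u).$$
Let $D(k,m)=-E\Lambda$ for independent random words of lengths $k$ and $m$. By (L2), $D$ is subadditive and $D(k,m)\ge m\,c(k/m)\ge0$.

Let $c^*(z)=c(t+z)+c(t-z)$. Let $v(m)$ be the largest $z\le\min(t,1)/2$ with $c^*(z)\le m^{-1/2}$. This is the change of ratio that can be afforded at scale $m$. It is non-increasing, and $v(m)\ge m^{-1/2}$ for large $m$. For such $m$ put
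$$D^*(m)=\max\{D(k,m):|k-tm|\le m\,v(m)/2\}.$$

The *divergence* of a law on words of given lengths is its relative entropy from the law with independent letters. We write $E_0$ for expectation under the latter. Divergence is the supremum of $Eg-\log E_0e^g$ over all functions $g$. We use four standard facts; see (Boucheron et al., 2013) for background.

- **(T1)** Suppose a discrete variable $\zeta$ selects sets of positions, with no position in more than three of them. Given $\zeta$, the divergences of the letters in these sets have expected sum at most three times the entropy of $\zeta$. This is superadditivity of relative entropy.
- **(T2)** Suppose $g$ changes by at most $1$ when any one of $s$ specified letters changes. Let $g_0$ be $g$ minus its average over those letters. Under a law of divergence $d$, $|Eg_0|\le\sqrt{sd}$ and $Eg_0^2\le Cs(1+d)$. This follows from McDiarmid's inequality.
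- **(T3)** Let $E_A$ average over the positions in $A$. If $A$ and $B$ each range over a nested family, then $E_0\sup_{A,B}(E_AE_Bg)^2\le16E_0g^2$. This is Doob's inequality applied twice (Cairoli, 1970).
- **(T4)** An integer variable $Z$ with $E|Z|^{1/2}\le z$ has entropy at most $C\log(1+\sqrt z)$. To see this, encode whether $Z=0$, and then its sign and size.

Constants $C$ depend only on the table, $\Gamma,p,q,t$ and any subscripts. Limits are taken with $n\to\infty$ first, so a statement about a fixed scale holds for all large $n$. Discarding $o(\sqrt n)$ letters, we assume that every fixed integer eventually divides $k_n$ and $n$. For the rest of this section, assume $b>0$.

### 2.2 Padding

Fix $\theta\le\theta_0=b/(100(1+t))$. Let $m$ be large, and let $r$ be an integer between $\theta m$ and $2\theta m$. Take $S,T$ at a ratio $u$ with $|u-t|\le v(m)$.

Cut a chosen spine where it first reaches each of the heights $m,2m,\dots,n-m$. This gives *segments* $(x_i,y_i)$ with $|y_i|=m$ and $x_i=S(j_{i-1},j_i]$. Let $(x,y)$ be a uniformly chosen segment. Expectations include this choice. By (L2) and (L3),
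$$E|x|=um+o(1),\qquad E\Lambda(x,y)=-m\,c(u)+O(1).\tag{2}$$

The cut points depend on the letters, so a segment may be far from a random pair of words. We correct this by padding.

Put $h=\lfloor r\,v(m)/4\rfloor$, and choose an independent uniform offset modulo $h$. Round $j_i$ down to the nearest $j_i^-$ congruent to $\lfloor tmi\rfloor$ plus the offset. Let $\zeta$ record the offset and all the $j_i^-$. Let $H$ be the entropy of $\zeta$ divided by the number of segments.

A segment is *long* if $j_i^--j_{i-1}^-\ge r$, and *short* otherwise. Its *padded pair* $(\hat x,\hat y)$ is formed with fresh independent letters, as follows.

- If the segment is short, replace $x$ by a fresh word of the same length.
- Add $\lfloor tr\rfloor+j_{i-1}-j_{i-1}^-$ fresh letters before $x$, and $\lfloor tr\rfloor+j_i^-+h-j_i$ after it.
- Add $r$ fresh letters at each end of $y$.

The lengths are $\hat k=j_i^--j_{i-1}^-+h+2\lfloor tr\rfloor$ and $\hat m=m+2r$. Put $\eta=ED(\hat k,\hat m)$.

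**Lemma 2.** *(a) Given $\zeta$ and $i$, the divergence of the padded pair has mean at most $3H+3$.*

*(b) $E\Lambda(\hat x,\hat y)\ge E\Lambda(x,y)-2D^*(r)-2r\Pr(\text{short})$.*

*(c) $E\Lambda(\hat x,\hat y)\le-\eta+C\sqrt{mH+r}$.*

**Proof of Lemma 2.** (a) For a long segment, consider $y$ together with the word $S(j_{i-1}^-,j_i^-+h]$, extending $S$ by random letters if necessary. For a short segment, consider $y$ alone. No position is used more than three times, so by (T1) these have mean divergence at most $3H$.

Padding a short segment adds no divergence. For a long segment, padding appends fresh words of fixed lengths, and resamples a prefix and a suffix of $S(j_{i-1}^-,j_i^-+h]$. The lengths of this prefix and suffix may depend on the letters. Given a function $g$ of the padded pair, let $g^*$ be the largest of the resulting averages of $g$, over all prefixes and suffixes. Then $Eg\le Eg^*$. Jensen's inequality and (T3), applied to $e^{g/2}$, give $E_0e^{g^*}\le16E_0e^g$. So the divergence rises by at most $\log16<3$.

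(b) Use (L2). Each of the two pairs of pads has mean $\Lambda$ at least $-D^*(r)$. Replacing a short $x$ loses at most $|x|\le2r$.

(c) The *core* consists of $y$ and, for a long segment, of $S(j_{i-1}^-+h,j_i^-]$. Given $\zeta$ and $i$, it occupies fixed positions of the padded pair and omits at most $Cr$ letters. Its mean divergence is at most $3H$. Apply (T2) to $E_0[\Lambda\mid\text{core}]$, and then, using (a), to $\Lambda-E_0[\Lambda\mid\text{core}]$. Since $E\hat k\le Cm$, the two errors average to at most $C\sqrt{mH}$ and $C\sqrt{r(H+1)}$. ∎

**Lemma 3.** *For large $m$, $D^*(m)\le C\sqrt m$. Moreover, when $u=t$,*
$$E\big||x|-tm\big|\le Cm\,v(m),\qquad E|\Lambda(x,y)|\le C\sqrt m,\qquad\Pr(\text{short})\le C/\sqrt m,$$
*and also $H\le C_\theta$ and $E\Lambda(\hat x,\hat y)\ge-C\sqrt r$.*

**Proof of Lemma 3.** First take $\theta=\theta_0$. Write $v=v(m)$ and $\hat u=\hat k/\hat m$. We have $Ec(\hat u)\le\eta/m$ and $|E\hat u-t|\le v$. We claim that
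$$E|\hat u-t|\le Cv\,(1+\eta/\sqrt m).\tag{3}$$
This is trivial if $v=\min(t,1)/2$. Otherwise one of $c(t\pm v)$ is at least $m^{-1/2}/2$, say $c(t+v)$. Convexity gives $(\hat u-t)_+\le v(1+2\sqrt m\,c(\hat u))$, and the bound on $E\hat u$ then controls the negative part.

Apply (T4) to the increments of the rounded points, measured in grid steps. By (3), this gives $H\le C\log(2+\eta/\sqrt m)$. A short segment has $D(\hat k,\hat m)\ge bm/2$, so $2r\Pr(\text{short})\le\eta/10$. Combining (2) with Lemma 2(b) and (c), and absorbing the logarithm, we get
$$\eta\le3D^*(r)+C\sqrt m.\tag{4}$$

Now let $N$ be large, with $|k-tN|\le Nv(N)/2$. Put $r=\lceil\theta_0N\rceil$ and $m=N-2r$, and choose $u$ so that $E\hat k\to k$. Then $|u-t|\le v(m)$. Near-concavity gives $D(k,N)\le\eta+3$, and therefore
$$D^*(N)\le3D^*(\lceil\theta_0N\rceil)+C\sqrt N.$$
As $3\sqrt{2\theta_0}<1$, induction gives $D^*(N)\le C\sqrt N$.

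Let $u=t$. By (4) we have $\eta\le C\sqrt m$, so $H\le C$, and (3) gives the bound on lengths. Since $D\ge0$, Lemma 2(a) and (T2) give $E\Lambda(\hat x,\hat y)_+\le C\sqrt m$. For a long segment, $\Lambda(x,y)$ exceeds the average of $\Lambda(\hat x,\hat y)$ over the pads by at most $2D^*(r)$. For a short segment, $\Lambda(x,y)\le-bm/2$. Hence $E\Lambda(x,y)_+\le C\sqrt m$, and (2) gives the bound on $E|\Lambda(x,y)|$.

These two bounds do not involve $\theta$. For any $\theta\le\theta_0$, the remaining three claims follow from them by Markov's inequality, (T4) and Lemma 2(b) respectively. ∎

## 3 SEPARABILITY

The Appendix shows that almost every ratio is regular. By (1), it remains to prove that $L$ is separable. By a diagonal argument, it suffices to prove the following for each $\omega>0$: every sequence of values of $n$ has a subsequence on which $L$ is within mean square $O(\omega n)$ of a sum of functions of at most $\omega n$ consecutive letters of one word.

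### 3.1 Flat Ratios

If $a=b=0$ then $L=0$ almost surely. Exchanging source and target exchanges $a$ and $b$, so we may assume $b>0$. At a flat ratio $v(m)$ stays bounded away from zero.

**Lemma 4.** *If $t$ is flat, $b>0$ and $k/N\to t$, then $D(k,N)=o(\sqrt N)$.*

**Proof of Lemma 4.** Fix $\theta\le\theta_0$, a power of $1/2$, and take $u=t$ and $r=\theta m$. Let $m$ run through the numbers $d2^i$ with $d\le2/\theta$. We first show that $H\to0$.

Pass to a subsequence of $n$ on which $Ee^{-|x|/m}$ converges for each $m$. For fixed $d$ the limits are non-increasing in $i$, by Jensen's inequality, and so they converge. Fix a power of two $B$. By strict convexity and tightness, the ratio $|x|/m$ of a segment differs by $o(1)$, in probability, from the ratio of the scale-$Bm$ segment containing it.

Describe $\zeta$ in two stages. First give the offset and the scale-$Bm$ cut points, rounded to multiples of $\lfloor h/B\rfloor$. Since $h$ has order $m$, this costs $C_\theta(\log B)/B$ per segment. Then interpolate linearly, and give the number $Z_i$ of grid steps between $j_i^-$ and the rounded interpolant.

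Averaged over the offset, $|Z_i|$ is the interpolation error divided by $h$. That quotient has bounded mean and is at most $1/B+o(1)$ in probability. So $E|Z_i|^{1/2}\le B^{-1/2}+o(1)$. Applying (T4), and then letting $B\to\infty$, gives $H\to0$.

Lemmas 2(c) and 3 now give $\eta\le C\sqrt{\theta m}$ for large $m$. By near-concavity, $D(\bar k,\hat m)\le C\sqrt{\theta m}$ for an integer $\bar k=t\hat m+h+O(1)$. Given $(k,N)$, choose $m$ from our set with $4\theta m\le N-\hat m\le6\theta m$. The pair $(k-\bar k,N-\hat m)$ is then covered by $D^*$. Subadditivity gives $D(k,N)\le C\sqrt{\theta N}$, and $\theta$ was arbitrary. ∎

**Proof of Theorem 1 for flat ratios.** Fix an integer $d$ such that $t(d+1)/d$ and $td/(d+1)$ lie in the same open flat interval as $t$. Cut $S$ and $T$ into $K$ nearly equal blocks each, and put
$$\Sigma_1=\sum_{i=1}^K\Lambda(S_i,T_i),$$
$$\Sigma_2=\Lambda(S_1\cdots S_{d+1},\,T_1\cdots T_d)+\sum_{i=d+1}^{K-d-1}\Lambda(S_{i+1},T_i)+\Lambda(S_{K-d+1}\cdots S_K,\,T_{K-d}\cdots T_K).$$
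Each difference $\Lambda(S,T)-\Sigma_j$ is non-negative, and by Lemma 4 it has mean $o(\sqrt n)$. Its centred fourth moment is $O(n^2)$ by McDiarmid's inequality. So its mean square is $o(n)$.

Let $\Pi g=g-E[g\mid S]-E[g\mid T]+Eg$, which is an orthogonal projection. If $g$ and $g'$ share no letter of $S$, or share no letter of $T$, then $\Pi g$ and $\Pi g'$ are orthogonal. Hence only the two end terms of $\Sigma_2$ contribute to $E(\Pi\Sigma_1\,\Pi\Sigma_2)$, which is therefore at most $C_dn/K$.

It follows that $E(\Pi\Sigma_1)^2\le C_dn/K+o(n)$. But $\Sigma_1-\Pi\Sigma_1$ is a sum of functions of single blocks, and $K$ is arbitrary. ∎

### 3.2 Curved Ratios

At a curved ratio $b>0$. We take $u=t$ throughout.

The argument has three steps. Resampling a window of $S$ changes $L$ by approximately a count of $\ell$-grams, with weights that may depend on everything outside the window (Lemma 6). Of any two substantially different weightings, one can be outscored by suitably chosen source words (Lemma 7). These gains can be accumulated (Lemma 8), and planting the result in the optimal alignment would contradict Lemma 6. So the weights must be nearly the same almost everywhere.

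We need suitable scales, which are found in the Appendix.

**Lemma 5.** *If $t$ is curved then $v(m)\to0$. For every $A>1$ there are a power of two $G$ and arbitrarily large powers of two $m_0$ such that*
$$v(Gm_0)\le v(m_0)/A,\qquad v(m_0/Q)\le Q^{1/3}v(m_0)\ \text{ for all powers of two }Q\le m_0.\tag{5}$$

**Definition 5** ($\ell$-gram statistic). Let $\varphi:\Gamma^\ell\to\mathbb R$ have mean zero under $p$, and change by at most $1$ when one letter changes. Its *statistic* $W(x)$ is $1/\ell$ times the sum of $\varphi$ over all runs of $\ell$ consecutive letters of $x$.

Such a $W$ has mean zero on random words, and changes by at most $1$ per letter. It also satisfies
$$|W(x)|\le|x|,\qquad|W(xx')-W(x)-W(x')|\le\ell.$$
For a difference $U$ of two statistics, let $\sigma(U)^2$ be the limit of $E_0U(x)^2/|x|$.

The *windows of length $P$* are the consecutive blocks of $P$ positions of $S$. For a window $J$, let $R_J(x)$ be the value of $L(S,T)$ when $J$ is filled with $x$, minus its average over $x$. This function is determined by the letters outside $J$. Norms are $L^2$ norms over random $x$.

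**Lemma 6.** *Every sequence of values of $n$ has a subsequence on which the following holds. For each $\varepsilon>0$ there are $\ell$ and a finite set $\mathcal W$ of $\ell$-gram statistics such that, for all large powers of two $P\le P'$, the windows $J$ of length $P$ can be assigned $W_J\in\mathcal W$ with these properties:*

- *$W_J$ is determined by the letters outside $J$;*
- *$W_J$ is constant across each window of length $P'$;*
- *the average over $J$ of $E\|R_J-W_J\|^2$ is at most $\varepsilon P$.*

**Proof of Lemma 6.** For each power of two $\ell$, let $e(\ell)$ be the limit of the average of $E\|R_I\|^2/\ell$ over windows $I$ of length $\ell$. Choose the subsequence so that all these limits exist. By the Efron–Stein inequality, $e$ is non-increasing. Choose $\ell$ with $e(\ell)\le\inf e+\varepsilon$.

Take a window $J''$ whose length is a power of two $P''\ge P'^2/\varepsilon$, and fix the letters outside it. Use the Hoeffding decomposition (Hoeffding, 1948) to write $R_{J''}=\sum_AF_A$, an orthogonal sum over the non-empty sets $A$ of its windows of length $\ell$. Put $\varphi_I=F_{\{I\}}$. Then
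$$\sum_{J\subset J''}E\Big\|R_J-\sum_{I\subset J}\varphi_I\Big\|^2\le2\sum_A(|A|-1)\|F_A\|^2=2\Big(\sum_{I\subset J''}E\|R_I\|^2-\|R_{J''}\|^2\Big).$$
Averaged over $J''$ and the outside letters, the right side is at most $3\varepsilon P''$.

Rotating the contents of $J''$ by $\ell$ letters changes $L$ by at most $\ell$. Taking the single-window components of this change gives $\sum_I\|\varphi_I-\varphi_{I+1}\|^2\le\ell^2$, where the $\varphi_I$ are compared as functions on $\Gamma^\ell$.

Within each window of length $P'$, replace every $\varphi_I$ by the first of them. By Cauchy–Schwarz, the total squared error in $J''$ is at most $P'^2\le\varepsilon P''$. Next replace that function by the nearest member $\varphi$ of a finite $\sqrt\varepsilon$-net of the functions allowed in Definition 5.

Finally, rotating the contents of $J$ by fewer than $\ell$ letters changes $R_J$ by at most $\ell$. Averaging over these rotations turns the block sum of $\varphi$ into its statistic, at a total cost of $2\ell$ in norm. For large $P$ the average squared error is at most $C\varepsilon P$, which suffices. ∎

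Put $Z_W(x,y)=\Lambda(x,y)-W(x)$. Form padded pairs at a scale $m$, with $r=\theta m$. The word $\hat y$ has exactly the law of a random target word. Given $\hat y$, draw $\hat x$ and $\hat x'$ independently from the conditional law of the padded source, and define
$$\mathrm{gain}(W)=E\max\{Z_W(\hat x,\hat y),\,Z_W(\hat x',\hat y)\}.$$

**Lemma 7.** *For each $\omega>0$ there are $\theta,\kappa>0$ such that the following holds for every finite $\mathcal W$ and all large powers of two $m$. If $W,W'\in\mathcal W$ and $\sigma(W-W')>\omega$, then one of them has gain at least $\kappa\sqrt m$.*

A statistic with gain at least $\kappa\sqrt m$ will be called *profitable*.

**Proof of Lemma 7.** The values of $W$ on the segments sum to $W(S)$, up to $\ell$ per segment, so $|EW(x)|\le\ell$. The pads have mean zero. Replacing short segments changes the mean by at most $2r\Pr(\text{short})\le C\sqrt r$. So by Lemma 3, $EZ_W(\hat x,\hat y)\ge-C\sqrt{\theta m}$ for large $m$. Put $U=W-W'$. The triangle inequality gives
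$$\mathrm{gain}(W)+\mathrm{gain}(W')\ge\tfrac12E|U(\hat x)-U(\hat x')|-C\sqrt{\theta m}.\tag{6}$$

Round the cut points a second time, with a new offset and the coarser spacing $h^\circ=\lceil m\sqrt{v(m)}\rceil=o(m)$. By Lemma 3, the increments in grid steps have mean absolute value $o(1)$. So the entropy per segment is $o(1)$, and all but an $o(1)$ fraction of the increments are zero.

A segment with zero increment lies in the word $x^\circ$ of length $\lfloor tm\rfloor+h^\circ+1$ which starts at its rounded left end. It misses at most $h^\circ+1$ letters at each end of $x^\circ$. By (T1) and Pinsker's inequality, $(x^\circ,y)$ is within $o(1)$ in total variation of a pair of independent random words. Doob's inequality then gives $U(x)=U(x^\circ)+o(\sqrt m)$ in probability.

For two copies drawn independently given $y$, the central limit theorem for $\ell$-dependent sums therefore shows that $(U(x)-U(x'))/\sqrt m$ tends in law to $N(0,2t\sigma(U)^2)$. Both copies are long with probability $1-o(1)$. Their pads add a conditionally centred term and $O(\ell)$. By Jensen's inequality and Fatou's lemma,
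$$E|U(\hat x)-U(\hat x')|\ge\big(\sigma(U)\sqrt t-o(1)\big)\sqrt m.$$
In (6), take $\kappa=\omega\sqrt t/8$, and let $\theta$ be a small enough power of $1/2$. ∎

It is essential that $\beta$ in the next lemma does not depend on $\mathcal W$.

**Lemma 8.** *Fix $\omega$, with $\theta,\kappa$ as in Lemma 7. Fix also a power of two $G$ and a number $A$. There are a power of two $Q$ and $\beta>0$ such that the following holds for every finite $\mathcal W$ and all large $m_0$ satisfying the second condition in (5). Put $M=Gm_0$. For each $W\in\mathcal W$ which is profitable at scale $m=m_0/Q$, there is a set $\mathcal Y(W)$ of target words of length $M$, of probability at least $1-\omega$, such that*
$$\Pr_x\big(Z_W(x,y)\ge A\sqrt M\big)\ge\beta$$
*whenever $y\in\mathcal Y(W)$ and $x$ is a random word of any length $k$ with $|k-tM|\le Mv(m_0)/20$.*

**Proof of Lemma 8.** Put $K=\lfloor Q^{3/5}\rfloor$. Write a random $y$ as $\hat y_1\cdots\hat y_Ky_0$, where each $\hat y_i$ has length $\hat m$. For large $Q$, the length $M'$ of $y_0$ is at least $M/2$.

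For each $\hat y_i$, independently, draw $\hat x$ and $\hat x'$ as above, together with a fresh word of length $\lfloor t\hat m\rfloor$. Let $x_i^*$ be the one of these three with the largest value of $Z_W(\cdot,\hat y_i)$, and call that value $Z_i^*$. We claim that for suitable $Q$, and large $m_0$, each of the following fails with probability at most $\omega/12$.

*(i) $\sum_iZ_i^*\ge K\kappa\sqrt m/2$.* The $Z_i^*$ are i.i.d., with mean at least $\kappa\sqrt m$. They are bounded below by the value of the fresh word, and above by the largest of the three values of $\Lambda+D-W$. So for any event $\mathcal E$, Lemmas 2(a) and 3, with (T2) and Cauchy–Schwarz, give
$$E\big[|Z_i^*|;\mathcal E\big]\le C_\theta\sqrt{m\,(\Pr(\mathcal E)+v(m))}.$$
Truncation and Chebyshev's inequality now prove the claim for large $K$, uniformly in $W$.

*(ii) $\sum_i\big||x_i^*|-t\hat m\big|\le Mv(m_0)/20$.* By Lemma 3 and (5), this sum has mean at most $CKm\,v(m)\le CQ^{-1/15}m_0v(m_0)$.

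*(iii) Each $x_i^*$ takes a value $x$ whose probability given $\hat y_i$ is at most $B\pi(|x|)p(x)$.* Here $p(x)$ is the product of the letter probabilities, $\pi$ is the average of the law of $\hat k$ and the point mass at $\lfloor t\hat m\rfloor$, and $B$ is a constant. To see this, let $f$ be the density of the padded pair given $\hat k$. Then $E\log f\le C_\theta$, and the conditional probability in question is at most $(4f+2)\pi(|x|)p(x)$. So (iii) fails with probability at most $KC_\theta/\log B$. Choose $B$ in terms of $K,\theta,\omega$.

Thus, outside a set of $y$ of probability $\omega/2$, all three hold with conditional probability at least $1/2$.

It remains to supply a source word for $y_0$. Put $k_\pm=\lfloor tM'\pm M'v(m_0)/3\rfloor$. Splitting into $G$ nearly equal pieces gives $D(k_\pm,M')\le CG\sqrt{m_0}$. By Chebyshev's inequality, outside a further set of probability $\omega/2$, the mean of $\Lambda(x_0,y_0)$ over random $x_0$ is at least $-C_{G,\omega}\sqrt M$ at both lengths $k_\pm$. Near-concavity extends this to every length between them. Let $\mathcal Y(W)$ consist of the $y$ outside both exceptional sets.

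Take $y\in\mathcal Y(W)$ and an admissible $k$. When (i)–(iii) hold, append to $x_1^*\cdots x_K^*$ a fresh word $x_0$ which brings the total length to $k$. By (ii), $|x_0|$ lies between $k_-$ and $k_+$. So $Z_W(x_0,y_0)\ge-C_{G,\omega}\sqrt M$ with probability at least $1/2$. With probability at least $1/4$ overall, we therefore produce a word $x$ with
$$Z_W(x,y)\ge K\kappa\sqrt m/2-C_{G,\omega}\sqrt M-K\ell.$$
Since $K\sqrt m$ has order $Q^{1/10}\sqrt{m_0}$, this exceeds $A\sqrt M$ when $Q$, and then $m_0$, are large.

Summing (iii) over the possible lengths of the $x_i^*$, each word $x$ is produced with probability at most $B^Kp(x)$. So $\beta=B^{-K}/4$ will do. ∎

**Proof of Theorem 1 for curved ratios.** Fix a small $\omega$, and choose the other parameters in this order:

- $\theta,\kappa$ from Lemma 7, and $G$ from Lemma 5 with $A=1/\omega$;
- $Q,\beta$ from Lemma 8 with $A=2/\omega+4$;
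- $\mathcal W$ from Lemma 6 with $\varepsilon=\omega^3\beta^2$;
- a large $m_0$ satisfying (5), with $M=Gm_0$;
- the power of two $P$ in $[tM/\omega,2tM/\omega)$, and finally a large $P'$.

Cut the spine at scale $M$. Call a segment $(x,y)$ *typical* if:

1. $\big||x|-tM\big|\le Mv(m_0)/20$ and $\Lambda(x,y)\le\sqrt M/\omega$;
2. $x$ lies inside a single window $J$ of length $P$;
3. $|W_J(x)|\le\sqrt M/\omega$;
4. $|R_J-W_J|\le\sqrt M$ holds for the actual contents of $J$, and still holds with probability greater than $1-\beta$ when $x$ is resampled;
5. if $W_J$ is profitable, then $y\in\mathcal Y(W_J)$.

We check that a segment is typical with probability $1-O(\omega)$. Condition 1 follows from Lemma 3 and (5). For condition 2, each window boundary spoils at most one segment.

A window holds at most $2P/(tM)$ segments satisfying 1 and 2. So for conditions 3 and 4 it suffices to show that only an $O(\omega)$ fraction of windows contain *any* offending interval of length at least $tM/2$. For condition 3 this is Doob's inequality, since $W_J$ is independent of the contents of $J$.

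For condition 4, the event $|R_J-W_J|>\sqrt M$ has average probability at most $\varepsilon P/M$. Every relevant interval contains one of $C/\omega$ fixed points of $J$. For each point, apply (T3) to the indicator of this event, using the intervals to the left and to the right of the point. The total failure probability is at most $C\varepsilon/(\omega\beta)^2=C\omega$.

For condition 5, list the statistic $W_J$ at the start of each segment. This list changes value at most $k_n/P'$ times, so its entropy per segment tends to zero as $P'\to\infty$. By (T1) and Pinsker's inequality, $y$ is nearly independent of its list entry. So condition 5 fails with probability at most $2\omega$.

Now suppose that a typical segment has a profitable $W_J$. By Lemma 8 and conditions 1, 4 and 5, there is a word $x'$ of length $|x|$ with $Z_{W_J}(x',y)\ge(2/\omega+4)\sqrt M$, and whose substitution for $x$ preserves $|R_J-W_J|\le\sqrt M$.

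By (L2) and (L3), this substitution raises $L(S,T)$ by at least $\Lambda(x',y)-\Lambda(x,y)-2$. By condition 4, it raises $L(S,T)$ by at most $W_J(x')-W_J(x)+2\sqrt M+4\ell$. Hence
$$Z_{W_J}(x',y)\le Z_{W_J}(x,y)+3\sqrt M\le(2/\omega+3)\sqrt M,$$
which is a contradiction.

By condition 1, typical segments cover an expected fraction $1-O(\omega)$ of $S$. So all but an expected fraction $O(\omega)$ of the windows have unprofitable statistics. Fix one unprofitable $W^*$. By Lemma 7, every unprofitable $W$ has $\sigma(W-W^*)\le\omega$. The average of $E\|R_J-W^*\|^2$ is therefore $O(\omega P)$.

Write $S_J$ for the contents of $J$. The Efron–Stein inequality over the windows, with $T$ fixed, gives
$$E\Big(L-E[L\mid T]-\sum_JW^*(S_J)\Big)^2=O(\omega n).$$
So in the Hoeffding decomposition of $L$, the components which involve $S$ but do not lie within one window of $S$ have total variance $O(\omega n)$. Since $t$ is regular, the same holds, on a further subsequence, with $S$ and $T$ exchanged. Every remaining component lies within one window of one word. ∎

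## 4 NEIGHBOUR ORDERING AND DEGREES OF EQUIVALENCE

Now let a fixed number of candidates be drawn independently of each other and of $S$. Each has $n+\nu$ letters from $q$, with $\nu$ independent of the letters. Assume that $\nu/\sqrt n$ tends in law to $N(0,s^2)$, and that $E\nu^2/n\to s^2$. This covers fixed lengths ($s=0$) and Poisson lengths ($s=1$). Let $\tau$ be the fraction of pairs of candidates on which two orderings disagree.

**Definition 6** (centrality, spread). The *centrality* of a candidate is $\bar\Theta(T)=E[\Theta(S,T)\mid T]$. A score is *spread* if $\liminf\mathrm{Var}\,\bar\Theta(T)/n>0$.

**Lemma 9.** *Suppose $F_n$ is separable and changes by $O(1)$ when one letter changes. Then the Lévy distance between the law of $(F_n-EF_n)/\sqrt n$ and $N(0,\mathrm{Var}F_n/n)$ tends to zero.*

**Proof of Lemma 9.** The Hoeffding components which do not fit within $\ell_n$ consecutive letters of one word have total variance $o(n)$. Cut both words into blocks of length $\ell'=\lceil\sqrt{n\ell_n}\rceil$. For a suitable offset, the other components which meet two blocks have total variance $O(n\ell_n/\ell')=o(n)$.

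So $F_n-EF_n$ is within $o(\sqrt n)$ of the sum of its centred conditional expectations given single blocks. These are independent, and their fourth moments sum to $O(n\ell')=o(n^2)$. Apply Lyapunov's theorem. ∎

**Theorem 10.** *Let $t$ be regular for the scores $\Theta$ and $\Theta'$.*

*(i) If $\Theta$ is spread, then with probability tending to one the neighbour-ordering by $\Theta(S,\cdot)$ is the ordering by $\bar\Theta$, which does not depend on the source drawn.*

*(ii) Suppose both scores are spread, and let $\rho_n$ be the correlation of $\bar\Theta(T)$ and $\bar\Theta'(T)$. Then their neighbour-orderings satisfy $E\tau=\arccos(\rho_n)/\pi+o(1)$.*

*(iii) Let $b=\gamma(t)-t\gamma'(t)$, and let $\iota$ be the mean cost of inserting a letter. If $s>0$ and $b\ne\iota$, then $\Theta$ is spread.*

**Proof of Theorem 10.** Let $T^\circ$ be $T$ cut, or randomly extended, to $n$ letters. First let $\nu=O(\sqrt n)$ be deterministic. By Theorem 1, $\Theta(S,T)-\Theta(S,T^\circ)$ is separable. It is also bounded by $C|\nu|$. A non-degenerate Gaussian is unbounded, so Lemma 9 forces its variance to be $o(n)$. Its mean is $(b-\iota)\nu+o(\sqrt n)$, by near-concavity and because $u\gamma(t/u)$ has derivative $b$ at $u=1$.

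These estimates hold along every sequence, and so uniformly for bounded $|\nu|/\sqrt n$. Also $\nu^2/n$ is uniformly integrable. With Theorem 1, this gives, in $L^2$,
$$\Theta(S,T)=A_n(S)+\bar\Theta(T)+o(\sqrt n),\qquad\bar\Theta(T)=\bar\Theta(T^\circ)+(b-\iota)\nu+o(\sqrt n),$$
for some function $A_n$. As $T^\circ$ and $\nu$ are independent, (iii) follows.

Lemma 9 applies to every linear combination of $\bar\Theta(T^\circ)$ and $\bar\Theta'(T^\circ)$. So, centred and divided by $\sqrt n$, the two centralities are jointly asymptotically normal along any subsequence on which their covariances converge.

When two candidates are compared, $A_n(S)$ cancels. For a spread score their centralities differ by a non-degenerate Gaussian multiple of $\sqrt n$, and this decides the comparison with probability tending to one. This proves (i). Two centred Gaussians with correlation $\rho$ have opposite signs with probability $\arccos(\rho)/\pi$ (Sheppard's formula), which proves (ii). ∎

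Write $\#T$ for the number of nodes of $T$. The conversion in Lemma 1 of (Emms and Franco-Penya, 2012) takes a distance $\Delta$ to the A-duals $\Theta_\delta=\delta(\#S+\#T)/2-\Delta$.

**Corollary 11** (A-duals). *Let $t$ be regular for $-\Delta$, and let $s>0$. Then all but at most one of the $\Theta_\delta$ are spread. Let $d$ be the regression slope of $E[\Delta\mid T]$ on $\#T$. Let $\chi\in(0,\infty]$ be the standard deviation of $\#T$ divided by that of the residual. If $\delta\ge0$ and both $\Theta_0$ and $\Theta_\delta$ are spread, then the orderings by ascending $\Delta$ and descending $\Theta_\delta$ satisfy*
$$E\tau=\frac{\arctan(d\chi)+\arctan\big((\delta/2-d)\chi\big)}{\pi}+o(1).$$

**Proof of Corollary 11.** All the $\Theta_\delta$ have the same $w$, and so the same regular ratios and the same $b$. Their values of $\iota$ are distinct, so Theorem 10(iii) gives the first claim. In the plane spanned by $\#T$ and the residual, the centred $\bar\Theta_\delta$ has direction $((\delta/2-d)\chi,-1)$. Apply Theorem 10(ii). ∎

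This curve rises from $0$, and when $d>0$ it passes $1/2$, the point beyond which an A-dual reverses more comparisons than it preserves. That is the behaviour reported by Emms and Franco-Penya. Their trees are not drawn from our model, so the agreement is only qualitative.

**Example 2.** Take uniform binary sequences, with Poisson candidate lengths. Let $\Theta$ be the largest number of *equal* pairs in an alignment, and $\Theta'$ the largest number of *unequal* pairs. A source and its complement have the same law, so $\bar\Theta=\bar\Theta'$.

Here $\iota=0$. Also $b>0$ for $t>1$, because $\gamma(u)=u$ for small $u$ while $\gamma\le1$. So for almost every $t>1$, rewarding agreement and rewarding disagreement give the same neighbour-ordering, with probability tending to one.

**Example 3.** For the unit-cost edit distance on the same data, $\iota=1$. For $t<1$, symmetry and concavity give $b\le\gamma(1)/2$. Also $\gamma(1)<2$, because the expected distance grows linearly (Bilardi and Schimd, 2022). So for almost every $t<1$, the nearest of the candidates can be named before the source is seen, with probability tending to one.

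## 5 DISCUSSION AND COMPARISONS

For unrelated data, at regular ratios and for spread scores, we can now say that

- a categorisation by nearest neighbours among a fixed number of candidates is asymptotically decided by the candidates alone;
- the degree of neighbour-equivalence of two tables is given by one angle, whether each table is presented as a distance or as a similarity.

The effect relies on the freedom to insert and delete. For Hamming distance on uniform binary words, all of the variance lies in the interaction between $S$ and $T$.

The closest earlier work is (Duan et al., 2017). They observed that an alignment score can contain a Gaussian component of order $\sqrt n$ which is irrelevant to relatedness, and asked what remains when it is removed. They proved that the remainder has smaller order in a restricted model, with one particular score, Gaussian letters in one sequence, and only $n^\alpha$ gaps for small $\alpha$, all in one sequence. Theorem 1 gives such a decomposition, at almost every ratio, for unrestricted alignments and every table. They also identify the law of their remainder, which we do not.

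The general bound on the variance is $O(n)$ (Steele, 1986), and this order is attained for some letter distributions (Lember and Matzinger, 2009). We know of no earlier improvement of it for the interaction term of unrestricted alignment. (Houdré and Işlak, 2014) give a central limit theorem for longest common subsequences under a lower bound on the variance. Normality does not imply separability, as Hamming distance shows.

Cutting an optimal alignment into blocks and counting the possible cuts is an established technique. It underlies the $\sqrt{n\log n}$ convergence rate of (Alexander, 1994), and padding removes the logarithm in the cases we need. The crossing inequality in section 2.1 is the familiar Monge property (Tiskin, 2008). The idea of ruling out two competing responses through their Gaussian difference was suggested by (Aizenman and Wehr, 1990).

For unit costs, centrality is the negative of the *eccentricity* studied by (Bilardi and Schimd, 2022). The tendency of central vectors to be frequent neighbours is known as *hubness* (Radovanović et al., 2010), and centring has been proposed as a remedy (Suzuki et al., 2013). Theorem 10 exhibits an extreme form of hubness. It also shows that subtracting $\bar\Theta(T)$ reduces the differences between unrelated candidates to $o(\sqrt n)$.

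Several questions remain. We have not shown that $t=1$ is regular for the usual tables, and we give no rate for the $o(n)$. For fixed candidate lengths, being spread remains a hypothesis. Deep trees and growing numbers of candidates are not covered.

## APPENDIX

**Proof that almost every ratio is regular.** Flatness is unaffected by exchanging source and target. So it suffices to show that almost every point of the support of $\mu$ is curved. At most one such point has $\mu((0,t))=0$. By Lebesgue's differentiation theorem, $\psi_t(z)=O(z)$ almost everywhere.

Suppose that for some integer $A\ge2$ we have $\psi_t(Az)/\psi_t(z)\to\infty$ on a subset of the support of positive measure. Then there is a compact subset $F$ of positive measure on which, uniformly for small $z$,
$$\psi_t(z)\le Cz,\qquad\psi_t(Az)\ge50A\,\psi_t(z).$$
These give $\psi_t(z)=o(z)$ uniformly on $F$, and so $\mu(F)=0$.

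Partition the complement of $F$ into Whitney intervals $I$, with $|I|\le\mathrm{dist}(I,F)\le4|I|$. Call $\mu(I)/|I|$ the density of $I$. A small $I$ lies within $5|I|$ of some $t\in F$, so its density is at most $5C$.

The intervals meeting $[t-5A|I|,\,t+5A|I|]$ have total length at most $20A|I|$, and total mass at least $50A\mu(I)$. So one of them has at least twice the density of $I$, and it lies within $15A|I|$ of $I$.

Take a density point $t_0$ of $F$. Choose a small $z$ such that the part of $[t_0-z,t_0+z]$ outside $F$ has length at most $z/(100A)$. Start from an interval of positive mass within $z/2$ of $t_0$, and repeat the step above. The intervals obtained are distinct. By induction their lengths sum to at most $z/(100A)$, and they never leave $[t_0-z,t_0+z]$. Their densities are therefore unbounded, which is a contradiction. ∎

**Proof of Lemma 5.** We have $c^*(z)=\int(z-|u-t|)_+\,d\mu(u)$, and so
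$$(z/2)\,\psi_t(z/2)\le c^*(z)\le z\,\psi_t(z).$$
At a curved ratio this gives $0<c^*(z)\le Cz^2$. Hence $v(m)\to0$ and $v(m)\ge m^{-1/4}/C$.

We may take $A$ to be a power of two. By Definition 4, $c^*(Az)\le C_Ac^*(z)$ for arbitrarily small $z$. For such $z$, let $m$ be the largest power of two with $m^{-1/2}\ge c^*(Az)$. Then $v(m)\ge Az$. For a fixed power of two $G'\ge2C_A^2$, we also have $v(G'm)\le z\le v(m)/A$.

Let $m_0$ maximise $N^{1/3}v(N)$ over the powers of two $N\le m$. This gives the second condition in (5). Since $N^{1/3}v(N)\to\infty$, $m_0$ tends to infinity with $m$.

If $m\le A^3m_0$, then $v(G'A^3m_0)\le v(m)/A\le v(m_0)/A$. Otherwise, maximality gives $v(A^3m_0)\le v(m_0)/A$. In both cases $G=G'A^3$ satisfies the first condition in (5). ∎
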